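\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ve}{\varepsilon}

\title{\bf A Theory of Exact Sequential Conversion\\ between Smooth Families of Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse sampling turns Bernoulli trials with unknown parameter $p$ into geometric variables, at an average cost of $1/p$ trials each. We find the corresponding cost for a general pair of families. Let $P_\theta$ and $Q_\theta$ have positive smooth densities satisfying moment conditions, let the first family be identifiable with nonsingular Fisher information, and let $\theta$ lie in a known compact set $\Theta\subset\R^d$. We construct randomized stopping rules that turn samples from $P_\theta$ into $m$ independent samples whose law is exactly $Q_\theta$. At every interior point of $\Theta$, the average number of observations per output tends, as $m\to\infty$, to
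\[
\rho(\theta)=\sup_{t\in\Theta,\ t\ne\theta}\frac{\KL(Q_\theta\|Q_t)}{\KL(P_\theta\|P_t)} .
\]
No exact rule does better, for any $m$. The analogous formula holds when the source is an arbitrary distribution on a compact set, its mean is confined to a compact set, and the target depends smoothly on that mean. As a special case we obtain the optimal cost per output, in large batches, of a Bernoulli factory for any smooth $(0,1)$-valued function on a closed subinterval of $(0,1)$.
\end{abstract}

\section{Introduction}

Error control in estimation, testing and simulation is easiest when the data have a convenient distribution, such as the normal or the gamma. The available data usually have some other distribution, and one then relies on a limit theorem or on a conservative inequality. Sequential sampling offers a third possibility, which is to produce the convenient distribution exactly. The classical example is Haldane's inverse sampling \cite{Haldane}, in which Bernoulli trials are continued until a given number of successes has occurred. The waiting times are then exactly geometric. Dagum et al.\ \cite{Dagum} applied this scheme to bounded variables, and Chen \cite{Chen} studied its truncated form for binomial, hypergeometric, Poisson and bounded variables. Huber \cite{HuberG} randomized the waiting times to make them exactly exponential, and obtained an estimator whose relative error has a known law.

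Our starting point is a relation between the two exponents used throughout \cite{Chen},
\[
\mathscr M_{\rm B}(p,t)=p\ln\frac tp+(1-p)\ln\frac{1-t}{1-p},\qquad
\mathscr M_{\rm I}(p,t)=\frac1p\,\mathscr M_{\rm B}(p,t).
\]
Up to sign, these are the Kullback--Leibler divergences of the Bernoulli and the geometric family. Their ratio $1/p$ is also the average number of trials spent on one geometric variable. We show that this is an instance of a general law. Under regularity conditions, and for large batches, the least cost of converting one family exactly into another is the largest ratio of their divergences. One scheme attains this cost at all interior parameter values simultaneously.

Exact conversion is Blackwell's comparison of experiments \cite{Blackwell}; see \cite{Greenshtein,GT} for sequential experiments. For large \emph{fixed} sample sizes, the comparison is governed by R\'enyi divergences of all orders. This was shown by Mu, Pomatto, Strack and Tamuz \cite{MPST} for two parameter values, and extended by Farooq et al.\ \cite{Farooq} to finitely many. Le Cam's local asymptotic theory \cite{LeCam} treats a continuum of parameters and involves only Fisher information, but its conversions are approximate. The closest work to ours is that of Li and Liu \cite{LiLiu}. They rank experiments by their value in decision problems under extensive sequential sampling, and characterize the ranking by the Kullback--Leibler divergences between ordered pairs of states. We ask for the exact reproduction of a law over a continuum of parameters, where nearby values cannot be told apart by the sample.

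When both families are Bernoulli, an exact conversion is called a Bernoulli factory. Keane and O'Brien \cite{KO} determined when one exists, and Nacu and Peres \cite{NP} related its running time to smoothness. Huber \cite{HuberF} found the worst-case order of the cost for linear functions. Mendo \cite{Mendo} used the sequential Cram\'er--Rao bound to prove optimality in order, as $p\to0$, for a class of power series. To our knowledge, the optimal cost per output has not been determined before, even for the function $2p$. It is in general larger than the Cram\'er--Rao bound. Our lower bound is a classical inequality of Wald. The contribution of this paper is to show that it can be attained.

Section 2 contains the general results. Sections 3 and 4 give explicit costs for binomial and Poisson samples. Section 5 treats bounded variables without a parametric model, and Section 6 concludes. The proofs are in the appendices.

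We write $\E_\theta$ and $\Pr_\theta$ for expectation and probability under the parameter $\theta$. The normal law with mean $a$ and covariance $V$ is $\N(a,V)$, and $\varphi_V$ is the density of $\N(0,V)$. The divergence of two laws is $\KL(\cdot\|\cdot)$, and $\kl(p,t)=-\mathscr M_{\rm B}(p,t)$. The largest eigenvalue of a matrix is $\lambda_{\max}$, and $\partial^\alpha$ is a partial derivative of order $|\alpha|$. A supremum over the empty set is $0$. All sample spaces are standard Borel.

\section{General Theory}

Let $X_1,X_2,\dots$ be i.i.d.\ with law $P_\theta$, where $\theta$ is known only to lie in a set $\Theta$. We call $(P_\theta)$ the \emph{source}. A second family $(Q_\theta)$ is the \emph{target}. Auxiliary random variables with known laws may be used at no cost.

An \emph{$m$-converter} on $\Theta$ consists of a randomized stopping time $\n$ and an output $(Y_1,\dots,Y_m)$ determined at time $\n$. We require that, for every $\theta\in\Theta$, the time $\n$ be almost surely finite and $Y_1,\dots,Y_m$ be i.i.d.\ with law $Q_\theta$. Put
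\[
D_P(\theta,t)=\KL(P_\theta\|P_t),\qquad D_Q(\theta,t)=\KL(Q_\theta\|Q_t).
\]
The following bound goes back to Wald \cite{Wald}. It holds for any set $\Theta$ and any two families.

\begin{theorem}\label{T1}
If $\theta,t\in\Theta$ and $0<D_P(\theta,t)<\infty$, then every $m$-converter satisfies
$\E_\theta[\n]\ge m\,D_Q(\theta,t)/D_P(\theta,t)$.
\end{theorem}

To attain the bound we need regularity. Let $U\subset\R^d$ be open. A family $(P_\theta)_{\theta\in U}$ is \emph{smooth} if it has positive densities $p_\theta(x)$ with respect to a $\sigma$-finite measure, these are infinitely differentiable in $\theta$, and for every compact $K\subset U$ and every $r\ge1$ the function
\[
M_{K,r}(x)=\sup_{s,t\in K}\Big|\ln\frac{p_s(x)}{p_t(x)}\Big|+\max_{1\le|\alpha|\le r}\ \sup_{t\in K}|\partial^\alpha\ln p_t(x)|
\]
satisfies $\sup_{\theta\in K}\E_\theta[M_{K,r}^j]<\infty$ for all $j\ge1$. For example, an exponential family is smooth if its natural parameter is a $C^\infty$ function of $\theta$ with values in the interior of the natural parameter space. A smooth family is \emph{regular} if $\theta\mapsto P_\theta$ is one-to-one and the Fisher information matrix $I_P(\theta)$ is nonsingular for all $\theta\in U$.

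For a regular source, a smooth target and a set $\Theta\subset U$, define
\[
\rho(\theta)=\sup_{t\in\Theta,\ t\neq\theta}\frac{D_Q(\theta,t)}{D_P(\theta,t)},\qquad
\rho_0(\theta)=\lambda_{\max}\big(I_P(\theta)^{-1}I_Q(\theta)\big),\qquad
\bar\rho=\max\{\rho,\rho_0\}.
\]
The quantity $\rho_0$ is the Cram\'er--Rao bound. Letting $t\to\theta$ shows that $\bar\rho(\theta)=\rho(\theta)$ at interior points of $\Theta$. Our main result is the following.

\begin{theorem}\label{T2}
Let the source be regular, the target smooth, and $\Theta\subset U$ compact. Then there are $m$-converters on $\Theta$, with sample sizes $\n_m$, such that
\[
\limsup_{m\to\infty}\ \sup_{\theta\in\Theta}\Big(\frac{\E_\theta[\n_m]}{m}-\bar\rho(\theta)\Big)\le0 .
\]
In particular, $\E_\theta[\n_m]/m\to\rho(\theta)$ at every interior point of $\Theta$.
\end{theorem}

By Theorems \ref{T1} and \ref{T2}, we may call $\rho(\theta)$ the \emph{optimal rate} at an interior point $\theta$. Only the cost is asymptotic. The law of the output is exact for every $m$ and every $\theta\in\Theta$.

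The converter has two stages. The first takes slightly more than $m\rho(\theta)$ observations and adds suitable noise to the maximum likelihood estimator, as in Le Cam's theory. It then draws a target sample whose own estimator has that value, or it gives up. The definition of $\rho$ ensures that the density of this output lies \emph{below} the target density at every point and for every parameter, including where both are exponentially small. The second stage samples the missing part exactly, and adds only a small fraction of $m$ to the average cost. Approximating from below and repairing the remainder is an idea taken from Bernoulli factories \cite{KO,NP}.

Theorem \ref{T2} also covers a finite set $\Theta=\{1,\dots,k\}$, $k\ge2$. Suppose that the $P_i$ are distinct, and that within each family the laws are equivalent and the log-likelihood ratios have all moments. Choose an event $A$ with $0<P_i(A)<1$. For small $|z|$, let $dP_{i+z}\propto\exp(z\mathbf 1_A)\,dP_i$ and $Q_{i+z}=Q_i$. The hypotheses then hold with $\rho_0=0$, so the rate $\rho(i)$ is attained at every $i$.

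We next consider a maximum sample size. Exactness is in general incompatible with such a limit. With a bounded number of Bernoulli trials, for instance, every output probability is a polynomial in $p$. The next theorem says where the limit can be placed so that it is rarely reached.

\begin{theorem}\label{T3}
Assume the hypotheses of Theorem \ref{T2}, and let $\theta$ be an interior point of $\Theta$. If $0<c<\rho(\theta)$, then $\Pr_\theta\{\n_m\le cm\}\to0$ for every sequence of $m$-converters. If $c>\rho(\theta)$, then $\Pr_\theta\{\n_m\le cm\}\to1$ for the converters of Theorem \ref{T2}.
\end{theorem}

The target may itself be sampled sequentially, for example by truncated inverse sampling. We say that a sampling plan for the target is \emph{reproduced} if its sample size and observations are generated from the source with exactly the right joint law, for every $\theta\in\Theta$.

\begin{theorem}\label{T4}
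Assume the hypotheses of Theorem \ref{T2}. For every $\ve>0$ there is a constant $C_\ve$ such that every plan for the target, with almost surely finite sample size $\tau$, can be reproduced with
\[
\E_\theta[\n]\le(\bar\rho(\theta)+\ve)\,\E_\theta[\tau]+C_\ve\qquad\text{for all }\theta\in\Theta .
\]
If $\Theta$ is the closure of its interior, then this statement holds with $1$ in place of $\bar\rho(\theta)$ if and only if $D_P\ge D_Q$ on $\Theta\times\Theta$.
\end{theorem}

\section{Conversion of Binomial Samples}

Let the source consist of Bernoulli trials with parameter $p\in\Theta=[a,b]$, where $0<a<b<1$.

\begin{theorem}\label{T5}
For $a<p<b$, the optimal rates are as follows.
\begin{enumerate}
\item[(i)] Let $f$ be a $C^\infty$ function from a neighborhood of $[a,b]$ to $(0,1)$. For Bernoulli outputs with parameter $f(p)$,
\[
\rho(p)=\sup_{t\in[a,b],\ t\ne p}\frac{\kl(f(p),f(t))}{\kl(p,t)} .
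\]
\item[(ii)] If $f(p)=Cp$ with $C>1$ and $Cb<1$, then $\rho(p)=\kl(Cp,Cb)/\kl(p,b)$.
\item[(iii)] For exponential outputs with mean $1/p$, $\ \rho(p)=\big[\ln(p/a)+a/p-1\big]/\kl(p,a)$.
\end{enumerate}
\end{theorem}

In (ii), write $Cb=1-\epsilon$. Huber's factory \cite{HuberF} produces a single output with at most $9.5\,C/\epsilon$ trials on average, for all $p\in[0,b]$. For fixed $C$ and $p$, the optimal rate in large batches grows only like $\ln(1/\epsilon)$. With $C=2$, $b=0.49$ and $p=0.1$, Huber's bound is $950$, the Cram\'er--Rao bound is $2.25$, and the optimal rate is about $7.5$.

In (iii), the rate lies strictly between $(1-p)/p$ and $1/p$, and it tends to $1/p$ as $a\downarrow0$. Huber \cite{HuberT} points out that his gamma scheme loses the factor $1-p$ present in the normal approximation. Part (iii) says how much of this factor can be recovered, with exactly exponential outputs, from a known lower bound on $p$. On the whole interval $(0,1)$, Theorem \ref{T1} shows that none of it can.

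\section{Conversion of Poisson Samples}

Let the source be Poisson with mean $\lambda\in\Theta=[a,b]$, where $0<a<b<\infty$. A standard approximation treats $m$ such observations as $m$ observations from $\N(2\sqrt\lambda,1)$. The next theorem gives the cost of making this exact.

\begin{theorem}\label{T6}
Let $a<\lambda<b$. The optimal rates for the targets $\N(2\sqrt\lambda,1)$ and $\N(\lambda,1)$ are, respectively,
\[
\frac{2(\sqrt b-\sqrt\lambda)^2}{b-\lambda-\lambda\ln(b/\lambda)}
\qquad\text{and}\qquad
\frac{(b-\lambda)^2}{2\,[\,b-\lambda-\lambda\ln(b/\lambda)\,]} .
\]
The first rate lies between $1$ and $2$.
\end{theorem}

The second rate tends to infinity with $b$. By Theorem \ref{T1}, if no upper bound on $\lambda$ is known, then even one exact $\N(\lambda,1)$ variable requires an infinite average sample number.

\section{Conversion of Bounded-Variable Samples}

We now drop the parametric model for the source. Let $\mathcal X\subset[0,1]^d$ be compact, let $(Q_\mu)_{\mu\in U}$ be a smooth family, and let $\mathcal M\subset U$ be compact. Let $\mathcal F$ be the set of all distributions $F$ on $\mathcal X$ whose mean $\mu_F$ lies in $\mathcal M$. When the observations have law $F$, the outputs must have law $Q_{\mu_F}$. Define
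\[
\rho(F)=\sup_{G\in\mathcal F,\ \mu_G\ne\mu_F}\frac{D_Q(\mu_F,\mu_G)}{\KL(F\|G)} .
\]

\begin{theorem}\label{T7}
Every $m$-converter on $\mathcal F$ satisfies $\E_F[\n]\ge m\rho(F)$ for all $F\in\mathcal F$. There are $m$-converters on $\mathcal F$ such that $\E_F[\n_m]/m\to\rho(F)$ for every $F\in\mathcal F$ whose mean is an interior point of $\mathcal M$.
\end{theorem}

As an example, let $X\in[0,1]$ have variance at least a known $v_0>0$, and apply the theorem to the vector $(X,X^2)$. We obtain independent, exactly normal variables with the same mean and variance as $X$. Student's interval and every other normal-theory procedure then have their exact nominal properties. The number of observations per output is asymptotically the least possible at each distribution with variance greater than $v_0$.

\section{Conclusion}

For a regular source and a smooth target on a compact parameter set, the cost per output of exact sequential conversion in large batches is, at interior points, the largest ratio of Kullback--Leibler divergences. The same is true for bounded variables when the target depends smoothly on a mean confined to a compact set. Inverse sampling is a case in which the ratio does not depend on the alternative. We have counted observations only, and make no claim about arithmetic cost. The size of the $o(m)$ term, and the attainability of the bound on general noncompact parameter sets, remain open.

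\appendix

\section{Proof of Theorem \ref{T1}}

We may assume $\E_\theta[\n]<\infty$. On the $\sigma$-field of events determined at time $\n$, the likelihood ratio of $\theta$ to $t$ is $\prod_{i\le\n}(dP_\theta/dP_t)(X_i)$. By Wald's equation, the expectation of its logarithm under $\theta$ is $\E_\theta[\n]D_P(\theta,t)$. The output is measurable with respect to this $\sigma$-field, and its two laws have divergence $mD_Q(\theta,t)$. Divergence does not increase under a measurable map, so the theorem follows. \qed

\section{Proof of Theorem \ref{T2}}

\subsection{Preliminaries}

We use the elementary Sobolev inequality for a closed cube $J\subset\R^d$,
\begin{equation}\label{sob}
\sup_J|f|\le C_J\sum_{|\alpha|\le d}\int_J|\partial^\alpha f| .
\end{equation}

\begin{lemma}\label{L1}
For a smooth family, $D(\theta,t)$ and the probability $P_\theta(A)$ of any event are $C^\infty$ functions of the parameters. Uniformly for $\theta,t$ in a compact subset of $U$,
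\[
D(\theta,t)=\tfrac12(t-\theta)\T I(\theta)(t-\theta)+O(|t-\theta|^3),\qquad |\nabla_\theta D(\theta,t)|=O(|t-\theta|).
\]
For a regular family, also $D(\theta,t)\ge c|t-\theta|^2$ on such a set, with $c>0$.
\end{lemma}

\begin{proof}
By (\ref{sob}), $\sup_{\theta\in J}|\partial^\alpha p_\theta(x)|\le C(1+M(x))^{|\alpha|+d}\int_Jp_t(x)\,dt$, where $M=M_{K,r}$ with $K\supset J$ and $r\ge|\alpha|+d$. The right side remains integrable in $x$ after multiplication by any power of $M$. Hence we may differentiate under the integral sign. The function $D$ is nonnegative and vanishes on the diagonal, so both of its gradients vanish there. Its Hessian in $t$ on the diagonal is $I(\theta)$. The rest follows from Taylor's formula and compactness.
\end{proof}

For compact $L\subset U$, let $\bar\rho_L(\theta)$, $\theta\in U$, be defined like $\bar\rho(\theta)$ with $L$ in place of $\Theta$.

\begin{lemma}\label{L2}
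The function $\bar\rho_L$ is finite and continuous on $U$. If $L$ is the closed $\delta$-neighborhood of $\Theta$ and $\delta\downarrow0$, then $\bar\rho_L\to\bar\rho$ uniformly on $\Theta$.
\end{lemma}

\begin{proof}
Let $\theta_j\to\theta$ and $t_j\to t$ in $U$, with $t_j\ne\theta_j$. If $t\ne\theta$, then $D_Q(\theta_j,t_j)/D_P(\theta_j,t_j)$ tends to the ratio at $(\theta,t)$. If $t=\theta$, its upper limit is at most $\rho_0(\theta)$, by Lemma \ref{L1}. By compactness, this gives finiteness, upper semicontinuity, and pointwise convergence as $\delta\downarrow0$. Lower semicontinuity holds because $\rho_0$ is continuous and each ratio is continuous in $\theta\ne t$. The convergence is monotone, so it is uniform by Dini's theorem.
\end{proof}

It suffices to show that, for each given tolerance and all large $m$, some $m$-converter has $\E_\theta[\n]/m$ at most $\bar\rho(\theta)$ plus that tolerance on $\Theta$. One then lets the tolerance decrease slowly with $m$. For small $m$ one discards surplus outputs.

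We may assume that the target is regular. Indeed, $Q_\theta\otimes\N(h\theta,\Id)$ is regular for every $h>0$, and the added coordinates can be discarded. By Lemma \ref{L1}, this replacement increases $\bar\rho$ by $O(h^2)$ uniformly on $\Theta$.

Let $K_j$ be the closed $j\delta$-neighborhood of $\Theta$, where $\delta>0$ is so small that $K_6\subset U$. Put $K=K_5$ and $\rho_*=\bar\rho_{K_3}$. By Lemma \ref{L2}, it is enough to prove that for all $\ve,\eta\in(0,1)$ and all large $m$ there is an $m$-converter with
\begin{equation}\label{goal}
\E_\theta[\n]\le\big(\rho_*(\theta)+5\ve+C\eta\big)\,m,\qquad\theta\in\Theta .
\end{equation}
In the rest of this appendix, $c$ and $C$, with or without subscripts, are positive constants that depend only on the two families, $\Theta$ and $\delta$. How large $m$ must be may depend on all fixed parameters.

\subsection{Typical samples}

The following definition applies to either family. For $x=(x_1,\dots,x_n)$, let $p_t(x)$ denote the joint density. Put $M=M_{K,7}$ and $C_0=1+\sup_{\theta\in K}\E_\theta[M]$. We call $x$ \emph{typical with center} $s\in K$ if $\sum_iM(x_i)\le C_0n$ and
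\begin{equation}\label{typ}
\Big|\ln\frac{p_s(x)}{p_t(x)}-nD(s,t)\Big|\le n^{3/4}|s-t|^2\qquad\text{for all }t\in K .
\end{equation}
For large $n$, Lemma \ref{L1} shows that the center is the unique maximizer of $p_t(x)$ on $K$.

\begin{lemma}\label{L3}
Uniformly in $\theta\in K_4$, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] The sample is typical with probability $1-O(n^{-A})$, for every $A$.
\item[(ii)] $\E_\theta[f(\sqrt n(s-\theta));\ \text{typical}]-\int f\varphi_{I(\theta)^{-1}}\to0$, uniformly over any uniformly bounded and uniformly equicontinuous set of functions $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\widehat D(t)=n^{-1}\ln(p_\theta(x)/p_t(x))$. Its mean is $D(\theta,t)$. Cover $K$ by finitely many cubes in $K_6$. By (\ref{sob}) and the Marcinkiewicz--Zygmund inequality, the $j$-th moment of $\|\widehat D-D(\theta,\cdot)\|_{C^2(K)}$ is $O(n^{-j/2})$ for every $j$. The same is true of $|n^{-1}\sum M(x_i)-\E_\theta[M]|$. Hence, with probability $1-O(n^{-A})$, both quantities are at most $n^{-1/3}$.

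On this event let $s$ minimize $\widehat D$ on $K$. Then $D(\theta,s)\le n^{-1/3}$, so $s$ is close to $\theta$ and $\nabla\widehat D(s)=0$. Since $I(\theta)$ is nonsingular, this gives $|s-\theta|\le Cn^{-1/3}$. Therefore the function $t\mapsto\widehat D(t)-\widehat D(s)-D(s,t)$ has $C^2(K)$ norm $O(n^{-1/3})$. It vanishes at $s$ together with its gradient. It is thus $O(n^{-1/3}|t-s|^2)$, by Taylor's formula when $|t-s|\le\delta/2$ and by the uniform bound otherwise. This proves (\ref{typ}) and (i).

On the same event, $0=\nabla\widehat D(\theta)+(I(\theta)+o(1))(s-\theta)$. The scores have bounded third moments, so Lyapunov's central limit theorem gives (ii).
\end{proof}

From now on $y$ is a target sample of size $m$, with joint density $q_\theta(y)$. For typical $y$ with center $s=s(y)$, and $\theta\in K$, put
\[
\bar q(y)=q_s(y),\qquad u=\sqrt m\,(s-\theta).
\]
By (\ref{typ}) and Lemma \ref{L1},
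\begin{align}
q_\theta(y)&\le\bar q(y)\exp(-2c_1|u|^2),\label{tail}\\
q_\theta(y)&=\bar q(y)\exp\big(-\tfrac12u\T I_Q(\theta)u+o(1)\big)\quad\text{uniformly for bounded }u.\label{loc}
\end{align}

\subsection{The first stage}

A \emph{trial} is a randomized sequential procedure that stops almost surely and then either outputs some $y$ or gives up. Its \emph{output density} is the sub-probability density of $y$. Every trial, and every step within a trial, uses fresh observations.

\begin{lemma}\label{L4}
Fix $\ve,\zeta\in(0,1)$ and $R_1>0$. For large $m$ there is a trial that uses at most $(\rho_*(\theta)+5\ve)m$ observations on average for $\theta\in\Theta$. Its output density $g_\theta(y)$ vanishes for atypical $y$, and for typical $y$ it satisfies:
\begin{enumerate}
\item[(a)] $g_\theta(y)\le q_\theta(y)$ for $\theta\in K_3$;
\item[(b)] $g_\theta(y)\ge(1-\zeta)q_\theta(y)$ for $\theta\in K_3$ with $|u|\le R_1$;
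\item[(c)] $|\partial^\alpha_\theta(g_\theta(y)/q_\theta(y))|\le Cm^{|\alpha|/2}$ for $\theta\in K_2$ and $|\alpha|\le7$.
\end{enumerate}
The constant in (c) does not depend on $\ve$, $\zeta$ or $R_1$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the compact set of pairs $(a,\sigma)$ with $\sigma\in K$ and $\rho_*(\sigma)+\ve\le a\le\max_K\rho_*+5$. Since $\rho_*\ge\rho_0$, the matrix
\[
V(a,\sigma)=I_Q(\sigma)^{-1}-a^{-1}I_P(\sigma)^{-1}
\]
is positive definite on $\mathcal A$. Define
\[
\kappa_{a,\sigma}(v)=\chi_0(v)\,\frac{\varphi_{V(a,\sigma)}(v)}{\varphi_{I_Q(\sigma)^{-1}}(0)},
\]
where $\chi_0:\R^d\to[0,1]$ is continuous, equal to $1$ for $|v|\le R_0-1$ and equal to $0$ for $|v|\ge R_0$. Let $\xi\sim\N(0,a^{-1}I_P(\theta)^{-1})$ with $(a,\theta)\in\mathcal A$. Convolution of normal densities gives
\begin{equation}\label{conv}
\E[\kappa_{a,\theta}(u-\xi)]\le\exp\big(-\tfrac12u\T I_Q(\theta)u\big),
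\end{equation}
and equality would hold without the factor $\chi_0$. Fix $R_0$ so large that, for $|u|\le R_1$ and all $(a,\theta)\in\mathcal A$, the left side is at least $1-\zeta/4$ times the right side.

The trial has three steps.
\begin{enumerate}
\item Take $\lceil\sqrt m\rceil$ observations. Give up unless they are typical, with center $\sigma_0$, say. Put $n=\lceil(\rho_*(\sigma_0)+4\ve)m\rceil$ and $a=n/m$.
\item Take $n$ observations $x$. Give up unless they are typical with a center $\sigma\in K_4$ such that $a\ge\rho_*(\sigma)+2\ve$.
\item Output a typical $y$ according to the density
\begin{equation}\label{ker}
(1-\zeta/2)\,\bar q(y)\,\kappa_{a,\sigma}\big(\sqrt m\,(s(y)-\sigma)\big),
\end{equation}
and give up with the remaining probability.
\end{enumerate}

We check that step 3 is possible. Put $v=\sqrt m(s(y)-\sigma)$. By (\ref{loc}) and Lemma \ref{L3}(ii) for the target, the integral of (\ref{ker}) is
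\[
(1-\zeta/2)\,\E_\sigma\big[e^{v\T I_Q(\sigma)v/2}\kappa_{a,\sigma}(v);\ \text{typical}\big]+o(1)
=(1-\zeta/2)\int\chi_0\,\varphi_{V(a,\sigma)}+o(1),
\]
uniformly in $a$ and $\sigma$. This is less than $1$ for large $m$.

By Lemma \ref{L3}, $\sigma_0\to\theta$ in probability, uniformly on $K_3$. This gives the bound on the average number of observations. It also shows that step 1 yields $a\ge\rho_*(\theta)+3\ve$ with probability tending to $1$.

Let $g^{(n)}_\theta$ be the output density given that step 1 has produced the value $n$. It suffices to prove (a) for each $g^{(n)}_\theta$. Fix $\theta\in K_3$ and a typical $y$. We distinguish two cases, using a constant $R_2\ge R_1$ that is chosen in the first.

\smallskip
\emph{Case (i): $|u|>R_2$.} Put $\beta=R_0/R_2$, and assume $\beta\le1$. A sample $x$ contributes to $g^{(n)}_\theta(y)$ only if it passes step 2 and $|\sigma-s|\le R_0/\sqrt m\le\beta|s-\theta|$. For such $x$, Lemma \ref{L1} gives
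\[
D_P(\sigma,\theta)-D_P(\sigma,s)\ge D_P(s,\theta)-C\beta|s-\theta|^2 .
\]
Applying (\ref{typ}) to $x$, with $t=\theta$ and with $t=s$, we obtain
\[
\ln\frac{p_\theta(x)}{p_s(x)}\le-nD_P(s,\theta)+(C\beta+o(1))|u|^2 .
\]
By uniform continuity of $\rho_*$, we have $n\ge(\rho_*(s)+\ve)m$. Since $\theta\in K_3$, the definition of $\rho_*$ yields
\[
nD_P(s,\theta)\ge mD_Q(s,\theta)+c\,\ve|u|^2 .
\]
By (\ref{typ}) for $y$, we also have $\ln(\bar q(y)/q_\theta(y))\le mD_Q(s,\theta)+o(1)|u|^2$. Integrating over $x$ and using $\int p_s=1$, we get
\[
\frac{g^{(n)}_\theta(y)}{q_\theta(y)}\le\kappa^*\exp\big(-(c\,\ve-C\beta-o(1))|u|^2\big),
\]
where $\kappa^*$ is a common bound for the functions $\kappa_{a,\sigma}$. Fix $R_2$ so large that $C\beta\le c\,\ve/4$ and $\kappa^*\exp(-c\,\ve R_2^2/2)\le1$. Then (a) holds in this case.

\smallskip
\emph{Case (ii): $|u|\le R_2$.} Only samples with $|\sigma-\theta|\le(R_0+R_2)/\sqrt m$ contribute. If $a<\rho_*(\theta)+\ve$, none of them passes step 2, and $g^{(n)}_\theta(y)=0$. Otherwise $(a,\theta)\in\mathcal A$, and we may replace $\kappa_{a,\sigma}$ by $\kappa_{a,\theta}$ with a uniform error $o(1)$. Lemma \ref{L3}(ii) for the source then gives
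\[
\frac{g^{(n)}_\theta(y)}{\bar q(y)}\le(1-\zeta/2)\,\E[\kappa_{a,\theta}(u-\xi)]+o(1).
\]
If $a\ge\rho_*(\theta)+3\ve$, then every typical sample with $\sigma$ this close to $\theta$ passes step 2, and equality holds up to $o(1)$. The right side of (\ref{conv}) is bounded away from zero for $|u|\le R_2$. Hence (\ref{loc}), (\ref{conv}) and the choice of $R_0$ give both (a) and (b).

\smallskip
It remains to prove (c). Let $z$ stand for all observations in steps 1 and 2, and put $\ell_z(\theta)=\ln p_\theta(z)-\ln q_\theta(y)$. Then
\[
g_\theta(y)/q_\theta(y)=\int e^{\ell_z(\theta)}\,\Lambda(dz),
\]
where $\Lambda$ is a positive measure that does not depend on $\theta$. It is carried by those $z$ whose two parts are typical. For such $z$, the derivatives of $\ell_z$ of orders $1$ to $7$ are bounded by $Cm$ on $K$. Let $\theta\in K_2$. Apply (a) at the two points obtained by moving the $i$-th coordinate of $\theta$ by $\pm m^{-1/2}$. By Taylor's formula,
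\[
\int e^{\ell_z(\theta)}\exp\big(|\partial_i\ell_z(\theta)|/\sqrt m\big)\,\Lambda(dz)\le C,\qquad i=1,\dots,d .
\]
Since $|\partial^\alpha e^{\ell_z}|\le Cm^{|\alpha|/2}(1+|\nabla\ell_z|/\sqrt m)^{|\alpha|}e^{\ell_z}$ for $|\alpha|\le7$, statement (c) follows.
\end{proof}

\subsection{Exact coins}

The second stage is a rejection sampler whose acceptance probabilities depend on the unknown $\theta$. Here we construct the coins that it needs.

\begin{lemma}\label{L5}
There are a $C^\infty$ map $\nu:U\to[0,1]^k$ and a compactly supported $C^\infty$ map $\Psi:\R^k\to\R^d$ with $\Psi(\nu(\theta))=\theta$ on $K$, such that the following holds. For any $v>0$, a variable with law exactly $\N(\nu(\theta),v\,\Id)$ can be generated from at most $C(1+1/v)$ observations on average.
\end{lemma}

\begin{proof}
We take $\nu(\theta)=(P_\theta(A_1),\dots,P_\theta(A_k))$ for suitable events. Given $\theta$ and a unit vector $h$, the probability of the event $\{h\T\nabla\ln p_\theta>0\}$ has a positive derivative at $\theta$ in the direction $h$. By compactness, finitely many such events make the derivative of $\nu$ injective at all points of $K_6$. Then $\nu$ separates all sufficiently close pairs of distinct points of $K_6$. The other pairs form a compact set, and each is separated by some event. After finitely many more events are added, $\nu$ is an embedding of the interior of $K_6$. Its inverse on the compact set $\nu(K)$ extends to a map $\Psi$ as stated.

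Let $\nu_i=P_\theta(A_i)$. Draw $z$ from the density proportional to $\exp(z^+-z^2/2)$, where $z^+=\max\{z,0\}$. Take a Poisson number of observations with mean $|z|$. If $z\ge0$, accept when all of them lie in $A_i$. If $z<0$, accept when none does. (This Poisson device is standard; see \cite{BPR}.) The acceptance probability is $\exp(\nu_iz-z^+)\ge e^{-|z|}$. Repetition until acceptance therefore gives an exact $\N(\nu_i,1)$ variable at bounded average cost. Doing this independently for each $i$ gives $\N(\nu(\theta),\Id)$. Finally, average $\lceil1/v\rceil$ independent copies and add centered normal noise to bring the variance up to $v$.
\end{proof}

\begin{lemma}\label{L6}
There is a constant $c_0$ with the following property. Let $S\ge1$, and let $H$ be a known $C^6$ function such that, on $K_1$,
\begin{equation}\label{Hcond}
H\ge0,\qquad|\partial^\alpha H|\le S^{\max\{2,|\alpha|\}}\quad(0\le|\alpha|\le6).
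\end{equation}
Then, for $\theta\in\Theta$, a coin with success probability exactly $c_0e^{-H(\theta)}$ can be tossed using at most $CS^2$ observations on average.
\end{lemma}

\begin{proof}
Fix a $C^\infty$ function $\omega:\R^d\to[0,1]$ that equals $1$ on $\Theta$ and is supported in the interior of $K_1$. Put $G=(\omega H)\circ\Psi$, and write $\nu=\nu(\theta)$. Then $G\ge0$ on $\R^k$, $G(\nu)=H(\theta)$, and $|\partial^\alpha G|\le CS^{|\alpha|}$ for $2\le|\alpha|\le6$. We toss two independent coins and declare success if both succeed.

\emph{The first coin.} Choose $n=C_1S^2$ such that $\|\nabla^2G\|\le n/2$. Since $G\ge0$, this implies $|\nabla G|^2\le nG$. The map $z(t)=t-\nabla G(t)/n$ is a diffeomorphism of $\R^k$ with Jacobian determinant $J(t)\ge2^{-k}$. Hence
\[
\pi_1(z(t))=\frac{2^{-k}}{J(t)}\exp\Big(-G(t)+\frac{|\nabla G(t)|^2}{2n}\Big)
\]
defines a function with values in $(0,1]$. Draw $Z\sim\N(\nu,\Id/n)$ by Lemma \ref{L5}, and let the coin succeed with probability $\pi_1(Z)$. The substitution $z=z(t)$ gives
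\[
\E[\pi_1(Z)]=2^{-k}\int e^{-G(t)-\nabla G(t)\T(\nu-t)}\,\varphi_{\Id/n}(t-\nu)\,dt=2^{-k}e^{-G(\nu)}F(\nu).
\]
Here, by Taylor's formula with $t=\nu+\xi/\sqrt n$ and $\xi\sim\N(0,\Id)$,
\[
F(\nu)=\E\Big[\exp\Big(\frac1n\int_0^1\tau\,\xi\T\nabla^2G\big(\nu+\tau\xi/\sqrt n\big)\,\xi\,d\tau\Big)\Big].
\]
The exponent is at most $|\xi|^2/4$ in absolute value. Its derivatives in $\nu$ of order $j\le4$ are at most $C|\xi|^2S^j$. Thus the known function $f=1/F$ satisfies $c\le f\le C_2$ and $|\partial^\alpha f|\le CS^{|\alpha|}$ for $|\alpha|\le4$, on all of $\R^k$.

\emph{The second coin.} Let $\Delta$ be the Laplacian, and choose $n'=C_3S^2$ so large that
\[
\pi_2=(2C_2)^{-1}(1-\Delta/n')^2f
\]
takes values in $[0,1]$. Let $V$ be the sum of two independent exponential variables with mean $2/n'$. Draw $Z'\sim\N(\nu,V\,\Id)$ by Lemma \ref{L5}, and let the coin succeed with probability $\pi_2(Z')$. Normal smoothing with an exponentially distributed variance of mean $2/n'$ is the resolvent of the heat semigroup. It inverts $1-\Delta/n'$ on bounded functions with two bounded continuous derivatives. (This is the familiar deconvolution formula for Laplace noise; see \cite{SC}.) Applying it twice gives $\E[\pi_2(Z')]=f(\nu)/(2C_2)$.

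Both coins succeed with probability $c_0e^{-H(\theta)}$, where $c_0=2^{-k}/(2C_2)$. Since $\E[1/V]=n'/2$, the average cost is at most $C(1+n+n')\le CS^2$.
\end{proof}

The construction is explicit. It can therefore be applied measurably to functions $H$ that depend on a further variable $y$.

\subsection{The second stage}

Let $h_\theta(y)\ge0$ for $\theta\in\Theta$. We say that $h$ has \emph{price at most $W$} if, for some constant $b>0$, there is a trial that has output density $b\,h_\theta$ and uses at most $bW$ observations on average, for every $\theta\in\Theta$.

Prices add. Given trials for finitely many $h^{(i)}$ with constants $b_i$, put $1/b=\sum1/b_i$ and run the $i$-th trial with probability $b/b_i$. The output density is $b\sum h^{(i)}_\theta$, and the average cost is at most $b\sum W_i$.

Choose a constant $\gamma\in(0,1]$ such that $\gamma|\nu(s)-\nu(\theta)|^2/4\le c_1|s-\theta|^2$ for $s,\theta\in K$. For typical $y$ put
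\[
e_\theta(y)=\bar q(y)\exp\big(-\gamma m|\nu(s(y))-\nu(\theta)|^2/4\big).
\]
By (\ref{tail}) and the definition of a typical sample, for $\theta\in K$,
\begin{equation}\label{env}
q_\theta(y)\le e_\theta(y)\exp(-c_1|u|^2),\qquad
\Big|\partial_\theta^\alpha\ln\frac{e_\theta(y)}{q_\theta(y)}\Big|\le Cm\quad(0\le|\alpha|\le6).
\end{equation}

\begin{lemma}\label{L7}
Let $h_\theta(y)$ vanish for atypical $y$, and let $B>0$ and $S\ge1$. Suppose that for each typical $y$ the function $H(\theta)=\ln(Be_\theta(y)/h_\theta(y))$ satisfies (\ref{Hcond}). Then $h$ has price at most $CB(m+S^2)$.
\end{lemma}

\begin{proof}
We first show that, for every $z\in\R^k$,
\begin{equation}\label{mass}
\int_{\text{typical}}\bar q(y)\exp\big(-\gamma m|z-\nu(s(y))|^2/2\big)\,dy\le C_4 .
\end{equation}
Partition $\R^d$ into cubes of side $m^{-1/2}$, and choose a point $t\in K$ in each cube that meets $K$. If $s(y)$ lies in that cube, then $\bar q(y)\le Cq_t(y)$ by (\ref{typ}). So the $\bar q$-mass belonging to each cube is at most $C$. Let $s_0$ minimize $|z-\nu(s)|$ on $K$. Since $\Psi$ is Lipschitz, $|z-\nu(s)|\ge|\nu(s)-\nu(s_0)|/2\ge c|s-s_0|$ on $K$. Summation over the cubes proves (\ref{mass}).

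Draw $Z\sim\N(\nu(\theta),\Id/(\gamma m))$, at average cost at most $Cm$. Propose $y$ according to the integrand of (\ref{mass}) with $z=Z$, divided by $C_4$, and give up with the remaining probability. After averaging over $Z$, the proposal has density $2^{-k/2}e_\theta(y)/C_4$. Accept it with the coin of Lemma \ref{L6}. The output density is $c\,h_\theta(y)/B$, and the average cost is at most $C(m+S^2)$.
\end{proof}

\begin{lemma}\label{L8}
The function $q_\theta(y)\mathbf 1\{y\text{ atypical}\}$ has price $o(1)$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Put $L(y)=m+\sum_iM(y_i)$ and $q^*(y)=\max_{t\in K_1}q_t(y)$. On the ball of radius $1/L(y)$ about a maximizer we have $q_t(y)\ge c\,q^*(y)$. Hence $q^*(y)\le CL(y)^d\int_{K_2}q_t(y)\,dt$. By the Cauchy--Schwarz inequality and Lemma \ref{L3}(i),
\[
\int_{\text{atypical}}q^*L\le C\sup_{t\in K_2}\E_t\big[L^{d+1};\ \text{atypical}\big]=o(1).
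\]
Let $w_0=\int_{\text{atypical}}q^*$, which we may assume to be positive. Draw an atypical $y$ from the known density $q^*/w_0$. Accept it with the coin of Lemma \ref{L6} for $H=\ln(q^*(y)/q_\theta(y))$ and $S^2=L(y)$. The output density is $c_0q_\theta/w_0$ on the atypical set, and the average cost is at most $(C/w_0)\int_{\text{atypical}}q^*L$.
\end{proof}

\begin{lemma}\label{L9}
Given $\ve,\eta\in(0,1)$, one can choose $R_1$ and $\zeta$ in Lemma \ref{L4} so that, for large $m$, the remainder $r_\theta=q_\theta-(1-\eta)g_\theta$ has price at most $C\eta m$.
\end{lemma}

\begin{proof}
Put $R=3\ln(1/\eta)$ and $R_1=R+2$. For typical $y$ let $\psi=1-g_\theta(y)/q_\theta(y)$, so that $r_\theta=q_\theta\,[\eta+(1-\eta)\psi]$.

Regard $\psi$ as a function of $u$. By Lemma \ref{L4}, for $\theta\in K_2$ it takes values in $[0,1]$, its derivatives up to order $7$ are bounded by $C$, and $\psi\le\zeta$ when $|u|\le R+2$. By the Arzel\`a--Ascoli theorem, functions on a unit ball that are bounded in $C^7$ and tend uniformly to zero also tend to zero in $C^6$. We can therefore choose $\zeta$ so small that
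\begin{equation}\label{small}
|\partial_\theta^\alpha\psi|\le\eta\,m^{|\alpha|/2}\qquad\text{for }\theta\in K_1,\ |u|\le R+1,\ 0\le|\alpha|\le6 .
\end{equation}

Let $z=\sqrt{1+|u|^2}-R$ and $w=1/(1+e^{-z})$. Let $\chi=\chi(z)$ be a fixed $C^\infty$ function with values in $[0,1]$, equal to $0$ for $z\le0$ and to $1$ for $z\ge1$. The functions $w$, $\ln w$, $\chi$ and $\chi/w$ have $u$-derivatives of orders $1$ to $6$ bounded independently of $R$, and $\chi/w\le2$. For typical $y$ we split the remainder as
\[
r_\theta=q_\theta\,b_1+q_\theta\,w\,b_2,\qquad
b_1=\eta\Big(1-\frac w2\Big)+(1-\eta)\psi(1-\chi),\qquad
b_2=\frac\eta2+(1-\eta)\psi\frac\chi w .
\]
All estimates below are for $\theta\in K_1$ and $|\alpha|\le6$.

By (\ref{small}), we have $\eta/2\le b_1\le2\eta$ and $|\partial_\theta^\alpha b_1|\le C\eta\,m^{|\alpha|/2}$. In view of (\ref{env}), Lemma \ref{L7} applies to $q_\theta b_1$ with $B=2\eta$ and $S^2=Cm$. So this term has price at most $C\eta m$.

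By Lemma \ref{L4}, we have $\eta/2\le b_2\le3$ and $|\partial_\theta^\alpha b_2|\le Cm^{|\alpha|/2}$. Thus $|\partial^\alpha_\theta\ln b_2|\le C(\sqrt m/\eta)^{|\alpha|}$ for $|\alpha|\ge1$. Also $|\ln w|\le R+1$ and $w\le e^z\le\eta^3e^{1+|u|}$, so (\ref{env}) gives $q_\theta wb_2\le C\eta^3e_\theta$. For large $m$, Lemma \ref{L7} therefore applies to $q_\theta wb_2$ with $B=C\eta^3$ and $S^2=Cm/\eta^2$. This term also has price at most $C\eta m$.

For atypical $y$ we have $r_\theta=q_\theta$, and Lemma \ref{L8} applies. Adding the three prices proves the lemma.
\end{proof}

We can now complete the proof of Theorem \ref{T2}. With probability $1-\eta$, run the trial of Lemma \ref{L4}. If it is not run, or if it gives up, repeat the trial of Lemma \ref{L9} until an output appears.

Let $\theta\in\Theta$ and $\bar r=\int r_\theta\ge\eta$. The second stage is entered with probability $\bar r$, and it then outputs $y$ with density $r_\theta/\bar r$. The overall output density is therefore $(1-\eta)g_\theta+r_\theta=q_\theta$, and the procedure is an $m$-converter.

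Each trial of the second stage succeeds with probability $b\bar r$ and costs at most $b\,C\eta m$ on average, where $b$ is the constant in the definition of price. By Wald's equation, the second stage adds at most
\[
\bar r\cdot\frac{b\,C\eta m}{b\,\bar r}=C\eta m
\]
to $\E_\theta[\n]$. This proves (\ref{goal}), and hence the first assertion of the theorem. The second follows from Theorem \ref{T1}, since $\bar\rho=\rho$ in the interior of $\Theta$. \qed

\section{Proof of Theorem \ref{T3}}

Let $0<c<\rho(\theta)$. Choose $t\in\Theta$ and numbers $A_1,A_2$ with $cD_P(\theta,t)<A_1<A_2<D_Q(\theta,t)$. Let $E$ be the event that
\[
\n_m\le cm,\qquad\sum_{i\le\n_m}\ln\frac{p_\theta(X_i)}{p_t(X_i)}\le A_1m,\qquad\sum_{i\le m}\ln\frac{q_\theta(Y_i)}{q_t(Y_i)}\ge A_2m .
\]
Under $t$ the outputs are i.i.d.\ with law $Q_t$, so Markov's inequality gives $\Pr_t(E)\le e^{-A_2m}$. By a change of measure, $\Pr_\theta(E)\le e^{(A_1-A_2)m}\to0$.

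Under $\theta$, the law of large numbers shows that two things hold with probability tending to $1$: all partial sums of $\ln(p_\theta(X_i)/p_t(X_i))$ up to time $cm$ are at most $A_1m$, and the third condition in $E$ is satisfied. Hence $\Pr_\theta\{\n_m\le cm\}\to0$.

It follows that $\E_\theta[(\rho(\theta)-\n_m/m)^+]\to0$. For the converters of Theorem \ref{T2} we also have $\E_\theta[\n_m/m]\to\rho(\theta)$. Thus $\E_\theta|\n_m/m-\rho(\theta)|\to0$, which gives the second assertion. \qed

\section{Proof of Theorem \ref{T4}}

By Theorem \ref{T2}, fix $m$ and an $m$-converter whose average cost is at most $(\bar\rho(\theta)+\ve)m$ on $\Theta$. Run it on fresh observations whenever the plan needs a new block of $m$ target samples. This reproduces the plan, and uses $\lceil\tau/m\rceil$ blocks. Whether a block is needed is decided before it is generated. By Wald's equation, $\E_\theta[\n]\le(\bar\rho(\theta)+\ve)(\E_\theta[\tau]+m)$. Since $\bar\rho$ is bounded on $\Theta$, the first assertion follows.

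Suppose that $\Theta$ is the closure of its interior. If $D_P\ge D_Q$, then $\bar\rho=\rho\le1$ in the interior, and $\bar\rho\le1$ on $\Theta$ by Lemma \ref{L2}. Conversely, suppose that the statement holds with $1$ in place of $\bar\rho$. Take $\tau=m$, apply Theorem \ref{T1}, and let $m\to\infty$ and then $\ve\downarrow0$. This gives $D_Q\le D_P$. \qed

\section{Proofs of Theorems \ref{T5} and \ref{T6}}

The sources are regular and the targets are smooth, so Theorems \ref{T1} and \ref{T2} apply. This proves Theorem \ref{T5}(i). For the other cases, put
\[
w(t)=\frac{\partial_tD_Q(\theta,t)}{\partial_tD_P(\theta,t)} .
\]
The denominator is $(t-p)/(t(1-t))$ for the Bernoulli source and $(t-\lambda)/t$ for the Poisson source. In both cases it has the sign of $t-\theta$. Hence $D_Q(\theta,t)/D_P(\theta,t)$ is the average of $w$ between $\theta$ and $t$, with weight $|\partial_tD_P|$. Its supremum over $[a,b]$ is attained at $t=b$ if $w$ is increasing, and at $t=a$ if $w$ is decreasing. Direct computation gives the following.
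\[
\begin{array}{l|l|l|l}
\text{target}&D_Q(\theta,t)&w(t)&\text{maximum at}\\ \hline
\text{Bernoulli}(Cp)&\kl(Cp,Ct)&C(1-t)/(1-Ct)&b\\
\text{exponential with mean }1/p&\ln(p/t)+t/p-1&(1-t)/p&a\\
\N(2\sqrt\lambda,1)&2(\sqrt t-\sqrt\lambda)^2&2\sqrt t/(\sqrt t+\sqrt\lambda)&b\\
\N(\lambda,1)&(t-\lambda)^2/2&t&b
\end{array}
\]
The Poisson divergence is $D_P(\lambda,t)=t-\lambda-\lambda\ln(t/\lambda)$, and the stated formulas follow. In the third row, $1<w(t)<2$ for $t>\lambda$. \qed

\section{Proof of Theorem \ref{T7}}

The lower bound is Theorem \ref{T1}. For the upper bound we reduce to a multinomial source.

Let $j\ge2$. Round each coordinate of an observation at random, without bias, to a neighboring multiple of $1/j$. Then, with probability $1/j$, replace the result by a uniform point of the grid $\{0,1/j,\dots,1\}^d$. Let $T_jF$ be the resulting law. Its mean is $(1-1/j)\mu_F$ plus a known vector, so $\mu_F=A_j(T_jF)$ for an affine map $A_j$.

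The set $\mathcal F$ is weakly compact and $T_j$ is continuous. Hence $\Theta_j=T_j\mathcal F$ is a compact subset of the open simplex of laws on the grid. On the open subset of that simplex where $A_j(\theta)\in U$, the multinomial family is regular and the family $Q_{A_j(\theta)}$ is smooth. Let $\bar\rho_j$ be the function $\bar\rho$ for this pair and the set $\Theta_j$. By Theorem \ref{T2}, for all large $m$ there is an $m$-converter on $\mathcal F$ with $\E_F[\n]/m\le\bar\rho_j(T_jF)+1/j$ for every $F\in\mathcal F$. We let $j$ increase slowly with $m$. It then suffices to prove that
\begin{equation}\label{np}
\limsup_{j\to\infty}\bar\rho_j(T_jF)\le\rho(F)
\end{equation}
whenever $\mu=\mu_F$ is an interior point of $\mathcal M$.

Let $V$ and $V_j$ be the covariance matrices of $F$ and $T_jF$, and put $\rho_0(F)=\lambda_{\max}(I_Q(\mu)V)$. We first show that $\rho_0(F)\le\rho(F)$. This is trivial if $V=0$. Otherwise take $h$ with $Vh\ne0$, and let $G$ have density $1+\tau h\T(x-\mu)$ with respect to $F$. For small $\tau$ we have $G\in\mathcal F$, $\mu_G=\mu+\tau Vh$, and $\KL(F\|G)=\tau^2h\T Vh/2+o(\tau^2)$. Hence $\rho(F)\ge h\T VI_Q(\mu)Vh/h\T Vh$, and we maximize over $h$.

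The Cram\'er--Rao term in $\bar\rho_j(T_jF)$ equals $(1-1/j)^{-2}\lambda_{\max}(I_Q(\mu)V_j)$, which tends to $\rho_0(F)$. It remains to bound the ratios
\[
\frac{D_Q(\mu,\mu_{G_j})}{\KL(T_jF\|T_jG_j)}
\]
for arbitrary $G_j\in\mathcal F$ with $\mu_{G_j}\ne\mu$. Passing to a subsequence, we may assume that $G_j\to G\in\mathcal F$ weakly. Then $T_jG_j\to G$ and $T_jF\to F$ weakly.

\emph{Case (i): $\mu_G\ne\mu$.} Divergence is jointly lower semicontinuous under weak convergence \cite{Posner}. So the upper limit of the ratios is at most $D_Q(\mu,\mu_G)/\KL(F\|G)\le\rho(F)$.

\emph{Case (ii): $\mu_G=\mu$.} Let $\mu_j'$ be the mean of $T_jG_j$, and let $\Delta_j=(1-1/j)(\mu-\mu_{G_j})$ be the difference between the means of $T_jF$ and $T_jG_j$. Then $\Delta_j\to0$. For small $h$, the function $1+h\T(x-\mu'_j)$ is positive and has mean $1$ under $T_jG_j$. By Jensen's inequality, as in \cite{HT},
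\[
\KL(T_jF\|T_jG_j)\ge\int\ln\big(1+h\T(x-\mu_j')\big)\,d(T_jF)(x)
=h\T\Delta_j-\tfrac12h\T(V_j+\Delta_j\Delta_j\T)h+O(|h|^3).
\]
Fix $\ve>0$ and take $h=(V+\ve\,\Id)^{-1}\Delta_j$. Since $V_j\to V$, the right side is at least $\frac12\Delta_j\T(V+\ve\,\Id)^{-1}\Delta_j$ for large $j$. By Lemma \ref{L1}, the upper limit of the ratios is at most $\lambda_{\max}(I_Q(\mu)(V+\ve\,\Id))$. As $\ve\downarrow0$, this tends to $\rho_0(F)\le\rho(F)$.

This proves (\ref{np}) and the theorem. \qed

\end{document}
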